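# An Accuracy Staircase for Single-Layer Neural Networks With Compressed Sparse Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a neural network with one hidden layer whose input is a $d$-dimensional random projection of an $s$-sparse vector in the unit ball of $\mathbb R^p$. For $d\gg s\log p$, the projection loses no information. We ask how accurately the network can reproduce a linear logit of the original features, uniformly over such inputs, when its output weights have $\ell_1$ norm at most $B$. For projections with independent, identically distributed sub-Gaussian entries, $p\ge d^2$ and $\log p=s^{o(1)}$, the answer is a staircase. Fix $T\ge1$ and let $d\le s^{1+2^{-T}}$. Up to powers of $\log p$, the best error equals $\Delta\sqrt s\,(s/d)^{T/2}$ throughout the range $d^{1-2^{1-T}}\lesssim\log B\lesssim s^{1-2^{-T}}$. Here $\Delta$, assumed to be at least $1/p$, is the $\ell_\infty$ distance from the coefficient vector to the row space of the projection. The same accuracy is attained by $T$ thresholding layers with $O(p)$ nodes each. For $d=s^{1+o(1)}$, the steps occur near $\log B=s^{1/2},s^{3/4},s^{7/8},\dots$. We also obtain the corresponding staircase for polynomials, and a worst-case lower bound on the excess log loss of the variational Bayes estimator on a given projection.**

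***Index Terms*— Approximate degree, compressed sensing, depth separation, random compression, variational inference.**

## I. Introduction

Random projection (RP) is a cheap way to shrink the input layer of a neural network (NN). Liu, Bhattacharya, and Maiti [1] train single-layer Bayesian NNs on compressed features $Ax$, using RP matrices from [2]. Their consistency theorem requires a uniform approximation of the true logit with moderate output weights. It also requires the hidden weight vectors of that approximation to lie almost exactly in the row space of $A$.

The usual case for compression rests on structure in the inputs. If $x$ is $s$-sparse and $d\gg s\log p$, then $Ax$ determines $x$ [3]. By universal approximation, a single-layer NN on $Ax$ can then fit any continuous logit, whatever the row space. This argument says nothing about the size of the NN, although reducing that size was the purpose of compressing.

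We therefore ask how large a compressed single-layer NN must be to do what one uncompressed node does, namely to compute a linear logit. We find that, up to logarithmic factors, its accuracy is constant over stretched-exponentially long ranges of sizes. Passing from one range to the next gains as much as one more layer of iterative thresholding. Table I shows the case where the logit is one feature.

**TABLE I. Best uniform error for the logit $x_1$ when $d=s^{1+o(1)}$, under the conditions of Section III and up to powers of $\log p$**

| Logarithm of the $\ell_1$ norm of the output weights | Error | Thresholding layers that attain it |
|---|---|---|
| $s^\alpha$, $0<\alpha<1/2$ | $s/d$ | 1 |
| $s^\alpha$, $1/2<\alpha<3/4$ | $(s/d)^{3/2}$ | 2 |
| $s^\alpha$, $3/4<\alpha<7/8$ | $(s/d)^{2}$ | 3 |
| $s^\alpha$, $1-2^{1-T}<\alpha<1-2^{-T}$ | $(s/d)^{(T+1)/2}$ | $T$ |

### A. Related Work

Iterative thresholding and its unrolled NN versions recover sparse vectors at a geometric rate in the depth [4], [5]. Approximation bounds for NNs on RPs of structured inputs appear in [6] and [7]. Daniely *et al.* [8] give single-layer constructions for designed sketches of sparse binary inputs.

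Three lower-bound results are close to ours. Bamberger *et al.* [9] show that one ReLU layer cannot recover sparse vectors with small relative error at all scales. Their argument uses scale invariance and does not apply to NNs with biases on a bounded set. Garg *et al.* [10] show that linear decoders need nearly $s^2$ measurements for constant coordinatewise accuracy on sparse vectors in the cube. Koehler and Risteski [11] compare polynomials with ReLU networks in a noisy average-case sparse model. Depth separations for specially constructed functions are proved in [12] and [13]. None of these works gives a two-sided tradeoff between size and accuracy for compressed sparse inputs.

The exponents $1-2^{-T}$ also occur in the upper bounds of Bun, Kothari, and Thaler [14] on the approximate degree of linear-size circuits. The square-root recursion in our upper bound is an analog of theirs. We also use Barron's passage from Fourier series to sigmoid networks [15], moment matching as in [16], and the idea of weighing exponentially small mass against the growth of a polynomial, familiar from [17].

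### B. Our Contributions

First, we prove lower and upper bounds that match up to logarithmic factors on every fixed step of the staircase. They hold for each coefficient vector that is not extremely close to the row space. Second, we prove the corresponding bounds for polynomials of $Ax$. Their main ingredient is a degree-reduction inequality, which turns a decoder of degree $N$ into one of degree about $N^2/s$ and loses one thresholding layer of accuracy. Third, we deduce a lower bound for the variational Bayes (VB) estimator of [1] on a given projection.

## II. NN With Compressed Feature Space

### A. NN Model

Let $\psi(u)=e^u/(1+e^u)$. The input set and the true model are
$$\Sigma_s=\{x\in\mathbb R^p:\|x\|_0\le s,\ \|x\|_2\le1\},\qquad P(Y=1\mid X=x)=\psi(\langle w,x\rangle),$$
where $\|w\|_2\le1$. For a $d\times p$ matrix $A$, the compressed NN is
$$\eta_\theta(Ax)=\beta_0+\sum_{j=1}^k\beta_j\psi(\gamma_{j0}+\gamma_j^\top Ax).$$
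As in Condition (C3) of [1], we use the uniform error and measure size by $\|\beta\|_1=\sum_{j\ge0}|\beta_j|$. Define
$$E_s(B)=\inf_{k,\ \theta:\ \|\beta\|_1\le B}\ \sup_{x\in\Sigma_s}|\eta_\theta(Ax)-\langle w,x\rangle|.$$
The number of nodes and the hidden weights are unrestricted. Let $P_s(N)$ be the same infimum over polynomials in $Ax$ of degree at most $N$. Without compression, one node gives error $O(B^{-2})$, since $4b\{\psi(u/b)-1/2\}=u+O(b^{-2})$ on $[-1,1]$.

### B. Compression in the Feature Space

Let $V$ be the row space of $A$, and let $\Pi$ be the orthogonal projection onto $V$. Both errors depend on $A$ only through $V$, so orthonormalizing the rows has no effect. We write
$$\lambda=\log p,\qquad \Delta=\min_{v\in V}\|w-v\|_\infty .$$
The restriction of a vector $v$ to an index set $J$ is denoted by $v_J$.

### C. Prior and Estimator

For the statistical result, we take an independent Gaussian prior on $\theta$ under which each $\beta_j$ is standard normal. Given $n$ observations, let $q^*$ maximize the evidence lower bound (ELBO) over Gaussian distributions with diagonal covariance. The VB estimator of [1] for the projection $A$ is $\widehat\eta_A(x)=\int\eta_\theta(Ax)\,dq^*(\theta)$.

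## III. Theoretical Results

We let $p\to\infty$ and impose the following conditions, with a constant $\kappa\ge1$.

**(A1):** $d^2\le p$, $s\lambda=o(d)$, and $\lambda=s^{o(1)}$.

**(A2):** $\|v_J\|_2^2\le(\kappa d\lambda/p)\|v\|_2^2$ for all $v\in V$ and $|J|\le d$.

**(A3):** There is a $p\times p$ matrix $G$ with rows in $V$ such that $\|(Gx-x)_J\|_2\le\kappa\sqrt{m\lambda/d}\,\|x\|_2$ whenever $m\le d/\lambda$, $\|x\|_0\le m$, and $|J|\le m$.

Condition (A1) describes a high-dimensional regime with enough measurements for exact recovery. Condition (A2) says that vectors in the row space are spread over many coordinates. Condition (A3) is a restricted isometry property.

*Proposition 1:* Assume (A1), and let the entries of $A$ be independent copies of a fixed nonconstant sub-Gaussian variable, not necessarily centered. Then (A2) and (A3) hold with probability $1-O(1/p)$, with $\kappa$ depending only on that variable.

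This covers Gaussian matrices and the discrete matrices of [1] and [2] with a fixed sparsity parameter. The remaining results are deterministic. Their constants $c,C>0$ depend only on $T$ and $\kappa$, and they hold for all large $p$.

*Theorem 1:* Fix $T\ge1$. Suppose that (A1)–(A3) hold and $\Delta\ge1/p$. If $\log B\le c\,s^{1-2^{-T}}/\lambda$, then
$$E_s(B)\ge c\,\Delta\sqrt s\,\Big(\frac{s}{d\lambda^2}\Big)^{T/2}.$$
The bound remains true if each node has its own measurable activation with values in $[-1,1]$. It also holds for $P_s(N)$ if $N\le c\,s^{1-2^{-T-1}}/\lambda$.

*Theorem 2:* Under the assumptions of Theorem 1, suppose also that $d\le s^{1+2^{-T}}$. If $\log B\ge C\lambda^3d^{1-2^{1-T}}$, then
$$E_s(B)\le C\,\Delta\sqrt s\,\Big(\frac{s\lambda}{d}\Big)^{T/2}.$$
The same bound holds for $P_s(N)$ if $N\ge C\lambda^2d^{1-2^{-T}}$.

The two ranges of $B$ overlap, because $d^{1-2^{1-T}}\le s^{1-2^{-T}-2^{1-2T}}$. On the overlap, the bounds differ by a factor $O(\lambda^{3T/2})$. The next corollary is immediate.

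*Corollary 1:* Assume (A1)–(A3), $\Delta\ge1/p$, $d=s^{1+o(1)}$, and $\log\lambda=o(\log(d/s))$. Fix $\alpha\in(0,1)$ not of the form $1-2^{-t}$ with $t$ an integer, and put $T=\lceil\log_2\frac1{1-\alpha}\rceil$. Then
$$E_s(e^{s^\alpha})=\Delta\sqrt s\,(s/d)^{T/2+o(1)},\qquad P_s(s^\alpha)=\Delta\sqrt s\,(s/d)^{(T-1)/2+o(1)}.$$

For $T=1$, the statement about polynomials uses Lemma 9(b) below and the bound $P_s(1)\le\Delta\sqrt s$. An example of this regime is $p=s^3$ and $d=\lceil s\,e^{\sqrt{\log s}}\rceil$.

For $w=e_1$, we show in the supplement that
$$c/\sqrt{d\lambda}\le\Delta\le C\sqrt{\lambda/d},\tag{1}$$
which gives Table I. The remark after Lemma 3 shows that $T$ thresholding layers with $O(p)$ nodes each attain the bound of Theorem 2.

*Corollary 2:* Under the assumptions of Theorem 1, there is a distribution $P_X$ on $\Sigma_s$, depending on $A$, $w$, and $T$, with the following property. For all $n,k\ge1$ with $\log(nk)\le c\,s^{1-2^{-T}}/\lambda$, and for every training sample, the excess log loss of $\widehat\eta_A$ under $P_X$ is at least $c\,\Delta^2s\,\{s/(d\lambda^2)\}^T$.

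The proofs are given in the supplement. They rest on four conversions, listed in Table II. Alternating the first two gives Theorem 2. For Theorem 1, we apply the third once and the fourth $T-1$ times. We then show that polynomials of degree below about $\sqrt s$ have error at least $c\Delta\sqrt s$.

**TABLE II. Conversions between decoders, omitting powers of $\lambda$**

| Lemma | From | To | Error is multiplied by |
|---|---|---|---|
| 3 | degree $N$ | NN with $\log B=N$ | $\sqrt{s/d}$ |
| 4 | NN with $\log B=L$ | degree $\sqrt{dL}$ | $1$ |
| 7 | NN with $\log B=L$ | degree $L$ | $\sqrt{d/s}$ |
| 9(a) | degree $N$ | degree $1+N^2/s$ | $\sqrt{d/s}$ |

## IV. Conclusion

A dense RP that preserves every sparse input can still turn a one-node problem into one that needs a stretched-exponentially large single-layer NN. For $d=s^{1+o(1)}$, output weights of norm $\exp(s^{1-2^{-T}+o(1)})$ are needed and suffice to match the accuracy guaranteed by $T+1$ thresholding layers, up to logarithmic factors. This favors adding depth after compression.

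The results have four limits. They concern worst-case inputs, and the distribution in Corollary 2 depends on $A$. They constrain $\|\beta\|_1$, and therefore constrain the number of nodes only when the output weights are bounded. The lower bound uses (A2), which designed sparse sketches need not satisfy. Finally, when $d$ is polynomially larger than $s$, we locate the $T$th step only between $s^{1-2^{-T}}$ and $d^{1-2^{-T}}$.

## Supplement

Throughout, we assume (A1)–(A3) and $\Delta\ge1/p$, except in the proofs of Proposition 1 and (1). Put
$$\varepsilon_0=p^{-T-3},\qquad\delta=\sqrt{s\lambda/d},\qquad \Sigma(m,r)=\{x:\|x\|_0\le m,\ \|x\|_2\le r\}.$$
The *error* of a function $F$ on a set is the supremum of $|F(x)-\langle w,x\rangle|$ there. A polynomial in $Ax$ is regarded as a polynomial on $\mathbb R^p$ that is invariant under $\ker A$. Since $P_s(N)\le1$, an optimal polynomial is bounded by $2$ on $\Sigma_s$. Every lemma remains valid when $s$ is replaced by a fixed multiple of itself, because (A1) is unaffected.

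If $v\in V$ and $O$ indexes its $d$ largest entries in absolute value, then (A2) gives
$$\|v_O\|_2^2\le\frac{\kappa d\lambda}p\|v\|_2^2,\qquad v_l^2\le\frac{\kappa\lambda}p\|v\|_2^2\quad(l\notin O).\tag{2}$$

### A. Preliminaries

*Proof of Proposition 1:* We use [18, Theorem 5.39]. If an $m_1\times m_2$ matrix has independent isotropic sub-Gaussian rows, then with probability at least $1-2e^{-ct^2}$ its extreme singular values lie within $C\sqrt{m_2}+t$ of $\sqrt{m_1}$. The constants depend only on the sub-Gaussian norm.

Let the entries have mean $\mu$ and variance $\sigma^2$. The columns $a_l$ of $A$ have second-moment matrix $M=\sigma^2I+\mu^2\mathbf 1\mathbf 1^\top$. The sub-Gaussian norm of $\langle u,a_l\rangle$ is at most $C\|u\|_2+C|\mu\langle u,\mathbf 1\rangle|\le C'(u^\top Mu)^{1/2}$. Thus $A^\top M^{-1/2}$, whose column space is $V$, has independent isotropic sub-Gaussian rows. Its least singular value is at least $\sqrt p/2$ with probability $1-2e^{-cp}$. Taking $t=C\sqrt{d\lambda}$ and a union bound, every submatrix of $d$ rows has norm at most $C'\sqrt{d\lambda}$. This proves (A2).

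For (A3), let $A'$ consist of $d'=\lfloor d/2\rfloor$ differences of disjoint pairs of rows, divided by $\sigma\sqrt2$. Put $G=A'^\top A'/d'$. Apply the same theorem with $t=C\sqrt{m\lambda}$ to each set of $2m$ columns of $A'$, and take a union bound over the sets and over $m\le d/\lambda$. Every principal $2m\times2m$ submatrix of $G-I$ then has norm at most $\kappa\sqrt{m\lambda/d}$. ∎

*Proof of (1):* Under (A3) with $m=1$, the first row of $G$ is within $\kappa\sqrt{\lambda/d}$ of $e_1$ in $\ell_\infty$. Conversely, let $v\in V$ satisfy $\|e_1-v\|_\infty=\Delta\le1/2$. Then (A2) gives $1/2\le|v_1|\le\sqrt{\kappa d\lambda/p}\,(1+\Delta\sqrt p)$, and $d\lambda=o(p)$ gives the lower bound. ∎

*Lemma 1:* Let $Q$ have degree at most $N$, where $1\le N\le s$, and let $|Q|\le2$ on $\Sigma_s$. Then the absolute values of its monomial coefficients sum to at most $p^{2N}$.

*Proof:* A univariate polynomial of degree $N$ that is bounded by $2$ on $[-1,1]$ is bounded by $2(1+\sqrt2)^N$ on the unit disk, by Bernstein's inequality. Cauchy's estimate for $t\mapsto Q(tx)$ therefore bounds each homogeneous part $Q_j$ by $2\cdot3^N$ on $\Sigma_s$. The polarization formula uses only the values of $Q_j$ at the points $\pm e_{l_1}\pm\dots\pm e_{l_j}\in j\Sigma_s$. It bounds each entry of the symmetric tensor of $Q_j$ by $2\cdot3^Nj^j/j!$. Summing gives at most $2\cdot3^N\sum_{j\le N}(ep)^j\le p^{2N}$. ∎

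Let $\phi$ denote the standard normal density.

*Lemma 2:* Suppose that $\log B\le cs/\lambda$. Let $F(x)=\sum_j\beta_jg_j(\langle v_j,x\rangle)$ have error $\varepsilon$ on $\Sigma_s$, where $v_j\in V$, $|g_j|\le1$, and $\|\beta\|_1\le B$. Then there is a function
$$\widetilde F(x)=\sum_j\beta_j(\tilde g_j*\phi)(\langle \tilde v_j,x\rangle),\qquad \tilde v_j\in V,\quad\|\tilde v_j\|_2=23\sqrt p,\quad|\tilde g_j|\le1,$$
with error at most $\varepsilon+\varepsilon_0$ on $\Sigma(s/2,1/2)$.

*Proof:* By rescaling the argument of $g_j$, we may assume $\|v_j\|_2=23\sqrt p$. A constant term can be assigned any direction. Let $S$ contain each index independently with probability $\rho=s/(8p)$. Let $\xi$ have independent $N(0,1/(16s))$ entries on $S$ and vanish elsewhere. Binomial and chi-square tail bounds give $\xi\in\Sigma(s/4,1/4)$ with probability $1-e^{-c's}$. Since $\xi$ is centered and $E\langle w,\xi\rangle^2\le1$, the function $EF(x+\xi)$ has error at most $\varepsilon+C(B+1)e^{-c's/2}$ on $\Sigma(s/2,1/2)$.

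Fix $v=v_j$. By (2), the entries outside $O$ carry at least half of $\|v\|_2^2$, and each carries at most a fraction $\kappa\lambda/p$. Chernoff's bound gives $\|v_S\|_2^2\ge\rho\|v\|_2^2/4$ with probability $1-e^{-c's/\lambda}$. On this event, $\langle v,\xi\rangle$ is conditionally Gaussian with variance at least $529/512$. It can thus be written as $Z+Z'$, where $Z$ is standard normal and independent of $(S,Z')$.

Let $\tilde g_j(u)$ be the expectation of $g_j(u+Z')$ times the indicator of the event. Discarding the complementary events changes $EF(x+\xi)$ by at most $Be^{-c's/\lambda}$. Both additional errors are below $\varepsilon_0/2$ when $c$ is small. ∎

### B. Proof of Theorem 2

*Lemma 3:* For $1\le N\le s$, we have $E_s(p^{CN})\le C\delta\,P_{2s}(N)$.

*Proof:* Put $\delta'=\kappa\sqrt2\,\delta$ and $b=\delta'/\sqrt s$. Let $h$ be a smooth function with $h=0$ on $[-b,b]$, $|h(u)-u|\le2b$, and first three derivatives bounded by $p^C$. For $x\in\Sigma_s$, define $\hat x=h(Gx)$ coordinatewise. By (A3), any $2s$ entries of $Gx-x$ have norm at most $\delta'$, so at most $s$ entries exceed $b$ in absolute value. Hence $x-\hat x$ is $2s$-sparse, with norm at most $\delta'+2b\sqrt{2s}\le4\delta'$.

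Let $Q$ attain $P_{2s}(N)$, and set
$$F(x)=\langle w,\hat x\rangle+4\delta'\,Q\Big(\frac{\Pi x-\hat x}{4\delta'}\Big).$$
Invariance under $\ker A$ lets us replace $\Pi x$ by $x$. Thus $F$ has error at most $4\delta'P_{2s}(N)$ on $\Sigma_s$.

It remains to approximate $F$ by NNs. Let $R_v=\max_{\Sigma_s}|\langle v,x\rangle|$. Let $\|F\|_*$ be the infimum of $\sum_j|c_j|(1+R_{v_j})$ over expansions $F=\sum_jc_je^{i\langle v_j,x\rangle}$ on $\Sigma_s$ with $v_j\in V$. This norm is submultiplicative. Each of $(\Pi x)_l$ and $\hat x_l$ is a smooth function of a linear form that takes values in $[-2,2]$ on $\Sigma_s$. Extending that function periodically and expanding it in a Fourier series bounds its norm by $p^C$. Lemma 1 then gives $\|F\|_*\le p^{CN}$.

On $[-R,R]$, a function $\cos(u+b_0)$ is a constant of modulus at most one plus an integral of step functions with bounded density and total weight at most $2R$. Steep sigmoids and Riemann sums approximate it uniformly with $\|\beta\|_1\le1+2R$. Taking real parts shows that $F$ is a uniform limit of NNs with $\|\beta\|_1\le3\|F\|_*$. ∎

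*Remark:* The first paragraph of this proof also applies when $h$ is soft thresholding, which uses two ReLU nodes. Iterate $x^{(t+1)}=x^{(t)}+h_t(G(x-x^{(t)}))$ from $x^{(0)}=0$, with rescaled thresholds. Each step at most doubles the sparsity bound of the residual and multiplies its norm bound by $C\delta$. If $v$ attains $\Delta$, then $\langle v,x\rangle+\langle w-v,x^{(T)}\rangle$ has error at most $\Delta\|x-x^{(T)}\|_1\le C\Delta\sqrt s\,\delta^T$. This is a network on $Ax$ with skip connections and $T$ layers of $O(p)$ nodes.

*Lemma 4:* If $\lambda\le\log B\le cs/\lambda$, then $P_{s/2}(C\sqrt{d\lambda\log B})\le2E_s(B)+4\varepsilon_0$.

*Proof:* Take $\widetilde F$ from Lemma 2. By (A2), $|\langle\tilde v_j,x\rangle|\le M:=23\sqrt{\kappa d\lambda}$ on $\Sigma_s$. Each function $\tilde g_j*\phi$ is entire and is bounded by $e^{y^2/2}$ at $u+iy$.

We use Bernstein's theorem [19, Theorem 8.2]. Suppose a function is analytic and bounded by $H$ in the ellipse with foci $\pm M$ and semiaxis sum $\varrho M$. Then it is within $2H\varrho^{-N}/(\varrho-1)$ of a polynomial of degree $N$ on $[-M,M]$.

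Put $L=\log(B/\varepsilon_0)\le M^2$ and $\varrho=1+\sqrt L/M$. The ellipse lies in $|y|\le\sqrt L$, so $H\le e^{L/2}$. For $N=\lceil4M\sqrt L\rceil$, the approximation error is at most $2Me^{-3L/2}\le e^{-L}$. Summing over the nodes gives a polynomial $Q$ with error at most $\varepsilon+2\varepsilon_0$ on $\Sigma(s/2,1/2)$. Finally, replace $Q(x)$ by $2Q(x/2)$. ∎

*Proof of Theorem 2:* Lemmas 3 and 4 together give
$$P_m(C\lambda\sqrt{dN})\le C\delta\,P_{4m}(N)+4\varepsilon_0$$
for $m\asymp s$ and $1\le N\le cs/\lambda^2$. Start from $P_{4^Ts}(1)\le2^T\Delta\sqrt s$, and set $N_0=1$ and $N_t=C\lambda\sqrt{dN_{t-1}}$. Then $N_t\le C\lambda^2d^{1-2^{-t}}$. The assumption on $d$ gives $N_{T-1}\le C\lambda^2s^{1-2^{-T}}=o(s/\lambda^2)$, so the recursion applies $T$ times. Since $\Delta\ge1/p$, the terms $\varepsilon_0$ are negligible, and
$$P_{4^{T-t}s}(N_t)\le C\Delta\sqrt s\,\delta^t\qquad(0\le t\le T).$$
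The case $t=T$ is the polynomial bound. The case $t=T-1$, followed by Lemma 3, is the NN bound. ∎

### C. Proof of Theorem 1

A decoder cannot distinguish a sparse vector $x$ from the dense vector $\Pi x$. We cancel $\Pi x$ by adding a random sparse vector with mean $-\Pi x$, so that the decoder sees only the rounding error. The next lemma constructs a rounding error whose moments depend on the rounded number through polynomials of very low degree. For a signed measure, $\|\cdot\|$ denotes total variation.

*Lemma 5:* There are absolute constants $c_0\in(0,1/2]$ and $C$ with the following property. For each integer $R\ge2$ and each $\rho\in[0,1/2]$, there are signed measures $\nu_a$ on $[-R,R]$, indexed by $|a|\le c_0$, such that:

1) $\nu_a$ has an atom of mass $1-\rho$ at $-a$, and the remainder $\nu_a'$ satisfies $\int(1+y^2)e^{c_0y^2/R}\,d|\nu'_a|\le C(\rho+|a|)$;
2) $\nu_a$ has total mass one and mean zero, $\|\nu_a\|\le1+C|a|$, and $\nu_a\ge0$ if $|a|\le c_0\rho$;
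3) for every $j\ge0$, $\int y^j\,d\nu_a$ is a polynomial in $a$ of degree at most $j/R$.

*Proof:* With $\operatorname{sinc}u=(\sin u)/u$, define
$$m(\omega)=\operatorname{sinc}^4(\omega/8)\operatorname{sinc}^R\Big(\frac{\omega}{2R}\Big),\qquad K_\ell(\omega)=m(\omega)\frac{\sin((\ell+1)\omega)}{\pi\omega}\quad(\ell\ge1).$$
The Fourier transform of $m$ is supported in $[-1,1]$, and $m(0)=1$. Hence the Fourier transform of $K_\ell$ equals one on $[-\ell,\ell]$.

For real $u$, we have $|\operatorname{sinc}u|\le e^{-c\min(u^2,1)}$. A complex shift of size at most $1/R$ changes $\operatorname{sinc}u$ by at most $C/R$. It follows that, for real $\omega$ and complex $|z|\le2$,
$$|K_\ell(\omega-z)|\le C^\ell\Lambda(\omega),\qquad\Lambda(\omega)=(1+|\omega|)^{-4}e^{-c'\min(\omega^2/R,\,R)},\tag{3}$$
with absolute constants. For every trigonometric polynomial $q$ with frequencies in $[-\ell,\ell]$, we also have
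$$\int q(\omega)K_\ell(\omega-z)\,d\omega=q(z).\tag{4}$$
This holds for real $z$ by Fourier inversion and extends to $|z|\le2$ by analyticity.

Let $\vartheta(a)=-R\arcsin(a/R)$. It is analytic and bounded by $2$ on the unit disk. Let $b_\ell(\omega)$ be the Taylor coefficient of $a^\ell$ in $K_\ell(\omega-\vartheta(a))$. It is real, and (3) with Cauchy's estimate gives $|b_\ell|\le C^\ell\Lambda$. Consider the signed measure with an atom of mass $1-\rho$ at $\vartheta(a)$ and with density
$$\rho\,\frac{\Lambda(\omega)}{\int\Lambda}-(1-\rho)\sum_{\ell\ge1}a^\ell b_\ell(\omega).$$
Let $\nu_a$ be its image under $y=R\sin(\omega/R)$. The atom is mapped to $-a$.

For small $c_0$, the series is bounded by $C|a|\Lambda$. Also, $\int\Lambda$ lies between two positive absolute constants, and $|y|\le\min(|\omega|,R)$. These facts give 1), the bound on $\|\nu_a\|$, and positivity.

For the moments, take $q(\omega)=(R\sin(\omega/R))^j$. Its frequencies are at most $j/R$, and $q(\vartheta(a))=(-a)^j$. If $\ell\ge j/R$, then (4) shows that $\int qb_\ell$ equals $(-1)^j$ for $\ell=j$ and is zero otherwise. For $j\ge1$, the term $\ell=j$ therefore cancels the contribution of the atom exactly. This leaves
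$$\int y^j\,d\nu_a=\rho\,\frac{\int q\Lambda}{\int\Lambda}-(1-\rho)\sum_{1\le\ell<j/R}a^\ell\int qb_\ell ,$$
which proves 3). For $j=1$, the right side vanishes by symmetry. For $j=0$, all the integrals $\int b_\ell$ vanish, so the total mass is one. ∎

From now on, put
$$\rho=c_1s/p,\qquad\tau=c_2/\sqrt s,\qquad r=\frac{c_0c_1c_2}{\kappa\lambda}\sqrt{s/d}.$$
Here $c_1,c_2\le1/8$ are absolute constants, small enough for the proofs of Lemmas 7 and 8.

*Lemma 6:* Let $x\in\Sigma(s,r)$ and $a=-\Pi x/\tau$. Then $x+\tau a\in\ker A$, and there is a set $O$ of $d$ indices such that
$$|a_l|\le c_0\rho\quad(l\notin O),\qquad\|a_O\|_2\le c_0\rho\sqrt d,\qquad\|a_O\|_1\le c_0.$$

*Proof:* By (A2), $\|\Pi x\|_2^2=\langle\Pi x,x\rangle\le r\sqrt{\kappa d\lambda/p}\,\|\Pi x\|_2$. Applying (2) to $a\in V$ gives the first two bounds. The third follows from $\rho d\le sd/p\le1$. ∎

*Lemma 7:* If $\lambda\le\log B\le cs/\lambda$, then $r\,P_{s/4}(C\log B)\le C(E_s(B)+\varepsilon_0)$. This holds for arbitrary measurable activations bounded by one.

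*Proof:* Take $\widetilde F$ from Lemma 2 for an NN with error $\varepsilon$. For $a\in\mathbb C^p$, let $\mu_a$ be the product measure on $\{0,\pm1\}^p$ whose $l$th factor gives mass $1-\rho$ to $0$ and mass $(\rho\pm a_l)/2$ to $\pm1$. It has total mass one and mean $a$. Define the entire function
$$f(a)=\int\widetilde F(\tau(U-a))\,d\mu_a(U).$$
Let $x\in\Sigma(s/4,r)$, and let $a$ be as in Lemma 6. We show that $f(a)$ is accurate and that it is close to a Taylor polynomial of $f$.

We have $\|\mu_a\|\le e^{c_0}\le2$ and $\int2^{\|U\|_0}d|\mu_a|\le e^{s/8+1}$. Thus the set $\{\|U\|_0>s/4\}$ has $|\mu_a|$-mass at most $Ce^{-c's}$. Off this set, $x+\tau U\in\Sigma(s/2,1/2)$. On it, $|\widetilde F(x+\tau U)-\langle w,x+\tau U\rangle|\le B+p$. Invariance under $\ker A$ gives $\widetilde F(\tau(U-a))=\widetilde F(x+\tau U)$. Hence
$$|f(a)-\langle w,x-\Pi x\rangle|\le2\varepsilon+3\varepsilon_0.\tag{5}$$

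Now let $z$ be complex with $|z|\le2$. A node $(\tilde g*\phi)(\langle v,\cdot\rangle)$ contributes $\int\tilde gH_z$ to $f(za)$, where $H_z$ has Fourier transform
$$\widehat H_z(t)=e^{-t^2/2}\prod_l\chi(t\tau v_l,za_l),\qquad\chi(u,b)=e^{-ibu}(1-\rho+\rho\cos u+ib\sin u).$$
For real $u$ and complex $|b|\le1$,
$$|\chi(u,b)|\le e^{C(\rho+|b|)u^2},\qquad|\partial_u\chi(u,b)|\le Ce^{C(\rho+|b|)u^2}.$$
For $|u|\le1$, the first bound holds because the linear terms of $\chi$ cancel. For $|u|>1$, it follows from $|\chi|\le(1+|b|)e^{|b||u|}$. The second follows from $|\partial_u\chi|\le4e^{|b||u|}$.

Lemma 6, (A2), and $d^{3/2}\lambda=o(p)$ give
$$\sum_l(\rho+2|a_l|)v_l^2\le\Big(2\rho+\rho\sqrt d\,\frac{\kappa d\lambda}p\Big)\|v\|_2^2\le3\rho\|v\|_2^2\le Cs.$$
For small $c_2$, we obtain $|\widehat H_z(t)|\le e^{-t^2/4}$ and $|\widehat H_z'(t)|\le Cp(1+|t|)e^{-t^2/4}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|H_z\|_1\le C(\|\widehat H_z\|_2+\|\widehat H'_z\|_2)\le Cp$. Therefore $|f(za)|\le CBp$ for $|z|\le2$.

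Let $f_N$ be the Taylor polynomial of $f$ at zero of total degree $N$. Cauchy's estimate gives $|f(a)-f_N(a)|\le CBp\,2^{-N}$, which is at most $\varepsilon_0$ for $N=\lceil C'\log B\rceil$. By (5), the polynomial $Q(x)=f_N(-\Pi x/\tau)+\langle w,\Pi x\rangle$ has error at most $2\varepsilon+4\varepsilon_0$ on $\Sigma(s/4,r)$. Replace $Q(x)$ by $Q(rx)/r$. ∎

Given $\rho_1,\dots,\rho_p\in[0,1/2]$, call $a\in\mathbb R^p$ *admissible* if $\|a\|_\infty\le c_0$ and $\sum_{l:|a_l|>c_0\rho_l}|a_l|\le1$.

*Lemma 8:* There is $c_3>0$ with the following property. Let $N\ge1$ satisfy $R:=\lfloor c_3s/(N\lambda)\rfloor\ge2$, and let $\sum_l\rho_l\le c_1s$. Then there is a polynomial $f$ on $\mathbb R^p$ of degree at most $N/R$ such that
$$|f(a)-\langle w,x+\tau a\rangle|\le C(P_s(N)+\varepsilon_0)$$
whenever $a$ is admissible, $x\in\Sigma(s/2,1/2)$, and $x+\tau a\in\ker A$.

*Proof:* Let $Q$ attain $P_s(N)$. Let $\boldsymbol\nu_a$ be the product of the measures of Lemma 5 with parameters $R,\rho_l,a_l$, and put
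$$f(a)=\int Q(\tau y)\,d\boldsymbol\nu_a(y).$$
Part 3) of that lemma, applied to each monomial, shows that $f$ is a polynomial of degree at most $N/R$.

Write $u=y+a$. Then $u$ has mean $a$, and $Q(\tau y)=Q(x+\tau u)$. Thus
$$f(a)-\langle w,x+\tau a\rangle=\int\{Q(x+\tau u)-\langle w,x+\tau u\rangle\}\,d\boldsymbol\nu_a.\tag{6}$$
Admissibility gives $\|\boldsymbol\nu_a\|\le C$ and $\sum_l(\rho_l+|a_l|)\le2c_1s+1$. The coordinate $u_l$ vanishes at the atom. Part 1) of Lemma 5 therefore yields
$$\int2^{\|u\|_0}\,d|\boldsymbol\nu_a|\le Ce^{Cc_1s},\qquad\int e^{c_0\|u\|_2^2/(2R)}\,d|\boldsymbol\nu_a|\le Ce^{Cs/R}.$$
For the second bound, use $e^t-1\le te^t$ and $u_l^2\le2(1+y_l^2)$. These show that the $l$th factor is at most $\|\nu_{a_l}\|+C(\rho_l+|a_l|)/R$.

For small $c_1$ and $c_2$, Markov's inequality now gives $\tau u\in\Sigma(s/2,1/2)$ outside a set of $|\boldsymbol\nu_a|$-mass at most $Ce^{-c's/R}$, where $c'$ is absolute. Outside this set, $x+\tau u\in\Sigma_s$, so the integrand in (6) is at most $P_s(N)$ in absolute value. On the set, $\|x+\tau u\|_\infty\le p$, so Lemma 1 bounds the integrand by $2p^{3N}$. Since $s/R\ge N\lambda/c_3$, the set contributes at most $\varepsilon_0$ when $c_3$ is small. ∎

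*Lemma 9:*

(a) If $1\le N\le cs/\lambda$, then $r\,P_{s/2}(1+CN^2\lambda/s)\le C(P_s(N)+\varepsilon_0)$.

(b) If $N\le c\sqrt{s/\lambda}$, then $P_s(N)\ge c\Delta\sqrt s$.

*Proof:* (a) Apply Lemma 8 with every $\rho_l=\rho$. For $x\in\Sigma(s/2,r)$, the vector $a=-\Pi x/\tau$ is admissible by Lemma 6. Hence $f(-\Pi x/\tau)+\langle w,\Pi x\rangle$ has error at most $C(P_s(N)+\varepsilon_0)$ on that set. Its degree is at most $1+N/R\le1+CN^2\lambda/s$. Rescale by $r$.

(b) We may assume $N\ge1$. Here $N<R$, so the polynomial $f$ of Lemma 8 is constant. By duality, there is $h\in\ker A$ with $\|h\|_1=c_4\sqrt s$ and $\langle w,h\rangle=c_4\sqrt s\,\Delta$, where $c_4=c_0c_1c_2$. Write $h=x+\tau a$, where $x$ consists of the entries of $h$ that exceed $c_0\tau/2$ in absolute value. Put $\rho_l=|a_l|/c_0\le1/2$. Then $\sum_l\rho_l\le c_1s$, the vector $a$ is admissible, and $\|x\|_0\le2c_1s\le s/2$.

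To bound $\|x\|_2$, split $h$ into blocks $J_0,J_1,\dots$ of $s$ entries in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_{J_i}\|_2\le\|h\|_1/\sqrt s=c_4$. Since $Gh=0$, (A3) gives $\|h_{J_0}\|_2\le\kappa\delta(\|h_{J_0}\|_2+c_4)$. Therefore $\|x\|_2\le\|h_{J_0}\|_2\le c_4\le1/2$.

Apply Lemma 8 to $(x,a)$ and to $(0,0)$, with the same $\rho_l$. Since $f(a)=f(0)$, we get $c_4\sqrt s\,\Delta\le2C(P_s(N)+\varepsilon_0)$. The term $\varepsilon_0$ is negligible because $\Delta\ge1/p$. ∎

*Proof of Theorem 1:* Rounding $s$ down to a multiple of $4^{T+1}$ changes only the constants, so all sparsity levels below may be taken to be integers. We claim that, for $0\le t\le T$ and $m\asymp s$,
$$P_m(N)\ge c\,\Delta\sqrt s\,r^t\qquad\text{whenever } N\le c\,s^{1-2^{-t-1}}/\lambda.\tag{7}$$
The case $t=0$ is Lemma 9(b). Let $t\ge1$ and $N\le c's^{1-2^{-t-1}}/\lambda$. Then
$$1+CN^2\lambda/m\le1+C'c'^2s^{1-2^{-t}}/\lambda .$$
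For small $c'$, this lies in the range of (7) for $t-1$. Lemma 9(a) gives $P_m(N)\ge c\Delta\sqrt s\,r^t-\varepsilon_0$. Since $\Delta\sqrt s\,r^t\ge p^{-T-1}$, the claim follows. The case $t=T$ is the polynomial bound.

For NNs, monotonicity lets us assume $B\ge p$. If $\log B\le c\,s^{1-2^{-T}}/\lambda$ with small $c$, then $C\log B$ lies in the range of (7) for $t=T-1$. Lemma 7 gives $E_s(B)\ge c\Delta\sqrt s\,r^T$. ∎

### D. Proof of Corollary 2

Let $B$ be the largest value allowed in Theorem 1. Let $\mathcal N$ be the closure in $C(\Sigma_s)$ of the compressed NNs with $\|\beta\|_1\le B$. This set is convex and lies at distance $E_s(B)$ from $\langle w,\cdot\rangle$. By the Hahn–Banach theorem, there is a signed measure $\mu$ with $\|\mu\|=1$ and $\int(\langle w,x\rangle-F(x))\,d\mu\ge E_s(B)$ for every $F\in\mathcal N$. Take $P_X=|\mu|$. Then
$$\int|F(x)-\langle w,x\rangle|\,dP_X\ge E_s(B)\qquad(F\in\mathcal N).\tag{8}$$

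The prior belongs to the variational family, so the ELBO of $q^*$ is at least that of the prior. The log likelihood of one observation lies between $-1-\|\beta\|_1$ and $0$. Hence the Kullback–Leibler divergence of $q^*$ from the prior is at most $n(k+2)$. For standard normal $Z$, we have $\log Ee^{|Z|}\le2$. The Donsker–Varadhan inequality then gives
$$E_{q^*}\|\beta\|_1\le n(k+2)+2(k+1)\le7nk.$$
Thus $\widehat\eta_A\in\mathcal N$ whenever $7nk\le B$, for every training sample.

At a point where the true logit lies in $[-1,1]$ and the logit error is $u$, the excess log loss is at least $cu^2/(1+|u|)$. This function is convex and increasing in $|u|$. Jensen's inequality, (8), and $E_s(B)\le1$ give an excess log loss of at least $cE_s(B)^2$. Theorem 1 completes the proof. ∎
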